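# Near-Optimal Resilient Detection with Arbitrary Independent Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary state is to be detected from $m$ conditionally independent measurements, after an attacker who knows the state and the measurements has replaced up to $n$ of them, where $1\le n<m/2$. Mo, Hespanha and Sinopoli described the optimal detector through a pair of sets, which they constructed only for $m=2n+1$. We give explicit detectors whose worst-case error probability is close to the optimal value $P_e^*$ for every $m$ and $n$. The two laws of each sensor are assumed known and mutually absolutely continuous, and are otherwise arbitrary. For sensors that may all differ, our detector takes an integer parameter $L\ge\max\{2,\log(1/P_e^*)\}$. It has error at most $C\sqrt n\,L^2(n+L)^2P_e^*$, with $C$ an absolute constant, and decides in time polynomial in $m$ and $L$ once its thresholds are tabulated. For identically distributed sensors, a second detector has error at most $2P_e^*$ for all positive priors. Examples show that neither the truncated sum nor any sum of per-sensor scores has such guarantees.**

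## I. Introduction

A monitoring system that fuses many sensors must allow for some of them being controlled by an adversary. Mo, Hespanha and Sinopoli [1] posed this as a minimax detection problem, in which the attacker sees the state and all $m$ measurements and then rewrites any $n$ of them.

Their main result [1, Theorems 2–3 and Corollary 1] covers arbitrary independent sensors. It says that an optimal detector compares the Hamming distances from the data to two sets, which solve an optimization problem over pairs of subsets of $\mathbb R^m$. The result does not say how to find these sets or evaluate the distances [1, Remark 2]. The authors solve the case $m=2n+1$. For other $m$ they propose a truncated sum of log-likelihood ratios, and prove that it has the optimal error exponent when the sensors are identical and $n$ is fixed.

This paper solves the same optimization problem approximately and constructively, in its full generality. Both of our guarantees are multiplicative, hold at finite $m$, and compare with the optimum *at the same attack budget*.

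For general sensors, we evaluate a clipped likelihood-ratio test at each node of a two-dimensional grid of clipping levels. The decision is the winner of the resulting game of Hex. With the smallest admissible value of its parameter, this detector satisfies
$$\log P_e\le\log P_e^*+O\big(\log(2n)+\log\log(3/P_e^*)\big),$$
uniformly in the number of sensors, their laws and the priors.

For identical sensors, we compare two one-dimensional integrals that depend on the middle $m-2n$ log-likelihood ratios. This detector is within a factor of two of the optimum. Neither detector is claimed to be exactly optimal.

### Related Work

Huber [2] proved that a clipped likelihood-ratio test is minimax when each measurement is drawn from a contaminated law; see also [3]. In that model the corruption is not chosen after seeing the whole sample. Clipping levels defined through the functions in (1) below occur in [2] and in private testing [4]. Our thresholds are a variant of these.

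Most later results on integrity attacks are asymptotic. Ren, Yan and Mo [5] and Ren and Mo [6] study exponents for a fixed set of sensors observed over a long time. For i.i.d. data on finite alphabets and a budget proportional to $m$, error exponents appear in [7]–[9]. Yu [10] gives large deviation results for the associated transport problem between i.i.d. samples. Delgosha, Hassani and Pedarsani prove that truncation is asymptotically optimal as the dimension grows, for diagonal Gaussian mixtures [11] and for weak signals in smooth i.i.d. noise [12]. Vallinayagam, Pensia and Jog [13] determine the i.i.d. sample complexity up to constants, allowing a multiplicative slack in the corruption level. We know of no earlier guarantee of the present form for arbitrary sensors.

Our lower bound is the easy half of the transport duality for adversarial risk [14], [15]. Attacks that erase a measurement with a probability given by its likelihood ratio were used in [11], with a fixed threshold. Here the thresholds depend on the data. Our factor of two is reminiscent of the nearest-neighbor bound of Cover and Hart [16].

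Section II states the problem and the lower bound. Sections III and IV treat general and identical sensors, respectively. Section V gives two examples, and Section VI concludes. Two technical proofs are in the Appendix.

## II. Problem Formulation

The state $\theta$ equals $\pm1$ with probabilities $p^\pm>0$. Given $\theta$, the measurements $y_1,\dots,y_m\in\mathbb R$ are independent. Measurement $y_i$ has law $\mu_i$ if $\theta=1$ and $\nu_i$ if $\theta=-1$. As in [1], these laws are mutually absolutely continuous. Let $\Lambda_i=\log(d\mu_i/d\nu_i)$ be a finite Borel version of the log-likelihood ratio, and put $\mu=\prod_i\mu_i$ and $\nu=\prod_i\nu_i$.

A detector $f:\mathbb R^m\to\{-1,1\}$ receives a vector $y'$ that differs from $y$ in at most $n$ entries. Let $Y^\pm(f)$ be the set of $y$ such that $f(y')=\pm1$ for every such $y'$. With underlines denoting inner measures,
$$P_e(f)\triangleq p^+\big(1-\underline\mu(Y^+(f))\big)+p^-\big(1-\underline\nu(Y^-(f))\big),\qquad P_e^*\triangleq\inf_fP_e(f).$$
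The case $n=0$ is classical, and $n\ge m/2$ is settled in [1]. We therefore assume $1\le n<m/2$, and write $r=2n$ and $k=m-r$.

For $\ell\le u$, the clipping of $s$ to $[\ell,u]$ is
$$[s]_\ell^u\triangleq s\wedge u-s\wedge\ell+\ell,$$
where $\wedge$ denotes the minimum. Define
$$A_i(t)\triangleq\int(1-e^{t-\Lambda_i})_+\,d\mu_i,\qquad B_i(t)\triangleq\int(1-e^{\Lambda_i-t})_+\,d\nu_i. \tag{1}$$
Both functions are Lipschitz. As $t$ increases, $A_i$ falls from 1 to 0 and $B_i$ rises from 0 to 1.

Let $\xi_1,\dots,\xi_m$ be unit exponential variables, independent of each other and of $y$. They are used only in the analysis. The following facts are immediate from (1).

- **(E+)** Under $\mu_i$, the event $\Lambda_i-\xi_i>t$ has probability $A_i(t)$. On its complement, $y_i$ is distributed according to the measure $e^{\Lambda_i\wedge t}d\nu_i$.
- **(E−)** Under $\nu_i$, the event $\Lambda_i+\xi_i<t$ has probability $B_i(t)$. On its complement, $y_i$ is distributed according to the measure $e^{\Lambda_i\wedge t-t}d\nu_i$.

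Exchanging the two hypotheses replaces $\Lambda_i$ by $-\Lambda_i$ and exchanges $A_i(t)$ with $B_i(-t)$. We call this the *mirror symmetry*.

An *erasure rule* is a Borel kernel that selects a random set $R\subseteq\{1,\dots,m\}$ given $y$. Its output is the *pattern* $(R,y_{R^c})$.

*Lemma 1:* Let $\bar\mu$ be the law of the pattern under $\mu$ for one erasure rule. Let $\bar\nu$ be its law under $\nu$ for another. Then
$$P_e^*\ge(p^+\bar\mu\wedge p^-\bar\nu)\big(\{|R|\le r\}\big).$$

*Proof:* Fix $f$ and compact sets $X^\pm\subseteq Y^\pm(f)$. A point of $X^+$ and a point of $X^-$ differ in more than $r$ entries, since otherwise some vector is within $n$ changes of both.

Let $\mathcal S$ be the Borel set of patterns with $|R|\le r$ that can be obtained from a point of $X^+$. No point of $X^-$ yields a pattern in $\mathcal S$. Hence
$$p^+(1-\mu(X^+))+p^-(1-\nu(X^-))\ge p^+\bar\mu(\{|R|\le r\}\setminus\mathcal S)+p^-\bar\nu(\mathcal S).$$
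The right side is at least the claimed bound. Take the infimum over $X^\pm$, using inner regularity, and then over $f$. ■

## III. Detector Design for General Sensors

In this section the sensors may all be different. For real $a,b$ with $a+b\ge0$, assign to sensor $i$ the clipping levels
$$\ell_i(a,b)\triangleq\max\{t:A_i(t+a+b)\ge e^{a+t}B_i(t)\},\qquad u_i(a,b)\triangleq\ell_i(a,b)+a+b. \tag{2}$$
All the clipping windows have width $a+b$, but their positions depend on the sensor. For $\tau=(a,b)$, define
$$T_\tau(y)\triangleq\log\frac{p^+}{p^-}+\sum_{i=1}^m[\Lambda_i(y_i)]_{\ell_i(\tau)}^{u_i(\tau)}+n(a-b).$$

Fix a positive integer $L$ and put $h=1/(4m)$. Let $\mathcal G=\{0,h,2h,\dots,L\}^2$. Two nodes of $\mathcal G$ are adjacent if their difference is $\pm(h,0)$, $\pm(0,h)$ or $\pm(h,h)$. The detector $f_L$ acts on $y'$ as follows.

- It marks every node $\tau\in\mathcal G$ with $T_\tau(y')>0$.
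- It outputs $+1$ if a path of marked nodes joins the side $a=0$ to the side $a=L$. Otherwise it outputs $-1$.

*Theorem 1:* There is an absolute constant $C$ with the following property. For all sensors and priors as in Section II, all $1\le n<m/2$, and every integer $L\ge\max\{2,\log(1/P_e^*)\}$,
$$P_e(f_L)\le C\sqrt n\;L^2\min\{m,\,n+L\}^2\;P_e^*. \tag{3}$$

*Remark 1:* The levels (2) do not depend on the data, and each is the root of a monotone scalar equation. Once they are tabulated, a decision takes $O(m^3L^2)$ operations, whatever the value of $n$. An admissible $L$ that can be computed from the model is given in Corollary 1. We have not optimized the constant or the running time.

### A. Proof of Theorem 1

We first record the properties of the clipping levels.

*Lemma 2:* The maximum in (2) exists, and the following hold.

1. $A_i(u_i)=e^{a+\ell_i}B_i(\ell_i)=e^{u_i-b}B_i(\ell_i)$.
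2. In each of $a$ and $b$, the level $\ell_i$ is nonincreasing and $u_i$ is nondecreasing. Both are 1-Lipschitz in each variable.
3. When $a+b$ is held fixed, both levels are nonincreasing in $a$.

*Proof:* The two sides of the inequality in (2) are continuous in $t$. The left side falls from 1 to 0, and the right side rises from 0 to $\infty$. So the maximum exists and gives equality.

The inequality becomes harder to satisfy when $a$ or $b$ increases, and also when $a$ increases with $a+b$ fixed. This gives property 3 and the monotonicity of $\ell_i$.

In terms of $u=t+a+b$, the inequality reads $A_i(u)\ge e^{u-b}B_i(u-a-b)$. This becomes easier when $a$ or $b$ increases, so $u_i$ is nondecreasing. The Lipschitz bounds follow from $u_i-\ell_i=a+b$. ■

The proof uses nothing else about the levels. Note that these properties are preserved by the mirror symmetry, which sends $(a,b,\ell_i,u_i)$ to $(b,a,-u_i,-\ell_i)$.

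We also need a fact about Bernoulli sums, proved in the Appendix.

*Lemma 3:* Let $D$ be a sum of $m$ independent Bernoulli variables, with mean $F$. Put $\gamma=1/(32\sqrt r)$.

- If $|F-r|\le\frac12$, then $P(D=r)\ge\gamma$.
- If $F\le r+\frac12$, then $P(D\le r)\ge\gamma$.
- If $F\ge r-\frac12$, then $P(D\ge r)\ge\gamma$.

For $\tau=(a,b)$, define
$$U_\tau(y)\triangleq T_\tau(y)-n(a+b),\qquad F_\tau(y)\triangleq\sum_{i=1}^m\big(1-e^{u_i(\tau)-\Lambda_i(y_i)}\big)_+ .$$
For a node $\tau\in\mathcal G$, let $W_\tau(s,\delta)$ be the set of $y$ that satisfy all of the following:

- $U_\tau(y)\le s$;
- $F_\tau(y)\le r+\delta$, unless $b=L$;
- $F_\tau(y)\ge r-\delta$, unless $b=0$.

The next lemma shows that every detector must pay for each of these sets.

*Lemma 4:* For every $\tau\in\mathcal G$,
$$p^+\mu\big(W_\tau(1,\tfrac12)\big)\le32e\sqrt r\,(P_e^*+e^{-L}).$$

*Proof:* Under $\theta=1$, erase $R=\{i:\Lambda_i-\xi_i>u_i\}$. Under $\theta=-1$, erase $R=\{i:\Lambda_i+\xi_i<\ell_i\}$. By (E+), (E−) and property 1 of Lemma 2, the pattern laws satisfy $p^+d\bar\mu=e^Zp^-d\bar\nu$, where
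$$Z=\log\frac{p^+}{p^-}+\sum_{i\notin R}[\Lambda_i(y_i)]_{\ell_i}^{u_i}+\sum_{i\in R}(u_i-b).$$
Write $P$ for probability under $\theta=1$, and let $D=|R|$. Lemma 1 gives the first of the following bounds. The second holds because $\bar\nu$ has mass one:
$$p^+P(D\le r,\ Z\le1)\le eP_e^*,\qquad p^+P(Z\le1-L)\le e^{1-L}. \tag{4}$$

Under $\theta=1$, every erased measurement has $\Lambda_i>u_i$. Therefore
$$Z=U_\tau(y)+(r-D)b. \tag{5}$$
Let $\mathcal E$ be the event $\{D=r\}$ if $0<b<L$, the event $\{D\le r\}$ if $b=0$, and the event $\{D\ge r\}$ if $b=L$. By (5), $\mathcal E\cap\{U_\tau\le1\}$ is contained in the union of the two events in (4).

Given $y$, the variable $D$ is a Bernoulli sum with mean $F_\tau(y)$. Lemma 3 therefore gives $P(\mathcal E\mid y)\ge\gamma$ for all $y\in W_\tau(1,\frac12)$. Hence $\gamma p^+\mu(W_\tau(1,\frac12))\le e(P_e^*+e^{-L})$. ■

A union bound over $\mathcal G$ costs a factor of order $m^2L^2$. The next lemma, proved in the Appendix, removes the dependence on $m$.

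*Lemma 5:* If $L\ge\max\{2,\log(1/P_e^*)\}$, then for an absolute constant $C'$,
$$p^+\mu\Big(\bigcup_{\tau\in\mathcal G}W_\tau(0,\tfrac14)\Big)\le C'\sqrt n\,L^2(n+L)^2P_e^*.$$

*Proof of Theorem 1:* We use the Hex theorem [17]. However the nodes of $\mathcal G$ are marked, either a marked path joins $a=0$ to $a=L$, or an unmarked path joins $b=0$ to $b=L$.

Suppose that $y\notin Y^+(f_L)$, so that $f_L(y')=-1$ for some admissible $y'$. Then there is a path from $b=0$ to $b=L$ on which $T_\tau(y')\le0$. Changing $n$ entries changes $T_\tau$ by at most $n(a+b)$. Hence $U_\tau(y)\le0$ at every node of this path.

We claim that $y\in W_\tau(0,\frac14)$ for some node $\tau$ of the path. This is clear if $F_\tau(y)\le r$ at the end with $b=0$, or if $F_\tau(y)\ge r$ at the end with $b=L$. Otherwise $F_\tau(y)$ passes from above $r$ to below $r$ along the path. By Lemma 2, each step changes it by at most $2hm=\frac12$. So $|F_\tau(y)-r|\le\frac14$ at some node, which proves the claim.

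Thus the complement of $Y^+(f_L)$ lies in the Borel set $\bigcup_\tau W_\tau(0,\frac14)$. Summing Lemma 4 over the $(4mL+1)^2$ nodes and using $e^{-L}\le P_e^*$ bounds its $p^+\mu$-measure by $O(\sqrt n\,m^2L^2P_e^*)$. Lemma 5 gives the other bound in (3).

If $y\notin Y^-(f_L)$, there is a path from $a=0$ to $a=L$ on which $-T_\tau(y)-n(a+b)<0$. This is the mirror image of the preceding situation, so the same bounds apply. ■

### B. Asymptotic Optimality

Let $\rho_i=\int e^{\Lambda_i/2}d\nu_i$ be the Bhattacharyya coefficient of sensor $i$.

*Corollary 1:* The value
$$L_0=\Big\lceil\log\frac1{p^+p^-}+2\sum_i\log\frac1{\rho_i}\Big\rceil$$
is admissible in Theorem 1. Consider any sequence of problems with $m\to\infty$, $1\le n<m/2$ and $\log L_0=o(m)$. Along it,
$$\frac1m\log\frac{P_e(f_{L_0})}{P_e^*}\to0.$$

*Proof:* Apply Lemma 1 with $R=\emptyset$. The measure $p^+\mu\vee p^-\nu$ has mass at most one, so the Cauchy–Schwarz inequality gives $P_e^*\ge p^+p^-\prod_i\rho_i^2$. Also $L_0\ge\lceil\log4\rceil=2$. The limit follows from (3). ■

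*Remark 2:* The condition $\log L_0=o(m)$ holds, for instance, when the priors are fixed and the $\rho_i$ are bounded away from zero. So the optimal exponent, obtained in [1, Theorem 6] for identical sensors and fixed $n$, is attained for nonidentical sensors and any growth of $n$.

## IV. Detector Design for Identical Sensors

We now assume that all sensors have the same pair of laws $(\mu_0,\nu_0)$, and drop the index from $\Lambda_i$, $A_i$ and $B_i$.

Let $\beta(s)$ be the probability that a $\mathrm{Bin}(m,s)$ variable is less than $r$. Choose $t_0\in\mathbb R$ such that
$$p^+\beta(A(t_0))=p^-\beta(B(t_0))\triangleq v. \tag{6}$$
Such a point exists, because the difference of the two sides is continuous and runs from $-p^-$ to $p^+$. For $w\in\mathbb R^k$, define
$$K^+(w)\triangleq\int_{t_0}^\infty\exp\Big(\sum_{j=1}^k\big([w_j]_{t_0}^t-\tfrac{t_0}2\big)\Big)\,d\big(-A(t)^r\big),$$
$$K^-(w)\triangleq\int_{-\infty}^{t_0}\exp\Big(\sum_{j=1}^k\big(\tfrac{t_0}2-[w_j]_t^{t_0}\big)\Big)\,d\big(B(t)^r\big).$$

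The detector $f_\circ$ proceeds as follows.

- It sorts the values $\Lambda(y_i')$ and discards the $n$ largest and the $n$ smallest. Call the remaining vector $w$.
- It outputs $+1$ if $p^+K^+(w)>p^-K^-(w)$, and $-1$ otherwise.

*Theorem 2:* For identical sensors with any mutually absolutely continuous laws, any positive priors, and all $1\le n<m/2$,
$$P_e(f_\circ)\le2P_e^*.$$

*Remark 3:* Between consecutive entries of $w$, each integrand is a constant times $e^{jt}$ for an integer $j$. A decision therefore needs one sort and $O(m)$ one-dimensional integrals. No density, moment or shape condition is imposed on the laws.

### A. Proof of Theorem 2

Let $\kappa$ be the finite measure given by $d\kappa=e^{\Lambda\wedge t_0-t_0/2}d\nu_0$. The measures in (E+) and (E−) can be written as
$$e^{\Lambda\wedge t}d\nu_0=e^{[\Lambda]_{t_0}^t-t_0/2}d\kappa\quad(t\ge t_0),\qquad e^{\Lambda\wedge t-t}d\nu_0=e^{t_0/2-[\Lambda]_t^{t_0}}d\kappa\quad(t\le t_0). \tag{7}$$
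For $z\in\mathbb R^k$, write $\Lambda(z)$ for the vector with entries $\Lambda(z_j)$, and set
$$\Omega\triangleq\binom mr\int\min\big\{p^+K^+(\Lambda(z)),\ p^-K^-(\Lambda(z))\big\}\,\kappa^{\otimes k}(dz).$$
The theorem follows from the next two lemmas.

*Lemma 6:* $P_e^*\ge\Omega+v$.

*Proof:* Under $\theta=1$, consider the variables $\Lambda(y_i)-\xi_i$. They are i.i.d. with continuous survival function $A$. Let $t^*$ be the $r$th largest of them.

If $t^*>t_0$, let $R$ consist of the indices of the $r$ largest. For a fixed set $R$, their minimum over $R$ has survival function $A^r$, and all the other variables must lie below this minimum. By (E+) and (7), the joint measure of $(R,z,t^*)$, with $z=y_{R^c}$, is for each $R$
$$\exp\Big(\sum_j\big([\Lambda(z_j)]_{t_0}^t-\tfrac{t_0}2\big)\Big)\,\kappa^{\otimes k}(dz)\,d\big(-A(t)^r\big),\qquad t>t_0. \tag{8}$$
Integrating over $t$ gives the pattern density $K^+(\Lambda(z))$.

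If $t^*\le t_0$, fewer than $r$ of the variables exceed $t_0$. This has probability $\beta(A(t_0))$. Erase their indices, together with uniformly chosen further indices, so that $|R|=r$. Given which variables exceed $t_0$, the other measurements are i.i.d. with law proportional to $\kappa$. So in this case the pattern has a law $\omega$ under which $R$ is uniform and, independently, the retained entries are i.i.d. with law $\kappa/\kappa(\mathbb R)$.

Under $\theta=-1$, use the mirror rule, based on the smallest values of $\Lambda(y_i)+\xi_i$. By (E−) and (7), its first case gives the pattern density $K^-(\Lambda(z))$. Its second case has probability $\beta(B(t_0))$ and gives the same law $\omega$.

By (6), the measures $p^+\bar\mu$ and $p^-\bar\nu$ share the summand $v\omega$. Their remaining parts have densities $p^+K^+$ and $p^-K^-$. Lemma 1 now gives the claim. ■

*Lemma 7:* $P_e(f_\circ)\le2(\Omega+v)$.

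*Proof:* Suppose that $\theta=1$. Let $\underline w$ be the sorted vector of the $k$ smallest true log-likelihood ratios. After at most $n$ replacements, the $(j+n)$th smallest value is at least the original $j$th smallest. So the detector sees a vector $w\ge\underline w$. Since $K^+$ is nondecreasing and $K^-$ is nonincreasing in each entry, an error is possible only if
$$p^+K^+(\underline w)\le p^-K^-(\underline w). \tag{9}$$

Run the erasure rule of Lemma 6 on the true data. The case $t^*\le t_0$ contributes at most $v$ to $p^+P(\text{(9) holds})$.

Suppose that $t^*>t_0$. Every erased measurement has $\Lambda\ge t^*$. Hence the multisets $\{\Lambda(z_j)\wedge t^*\}$ and $\{\underline w_j\wedge t^*\}$ coincide, because each arises from $\{\Lambda(y_i)\wedge t^*\}_{i\le m}$ by deleting $r$ copies of $t^*$.

Let $H_z(t)$ be the integral defining $K^+(\Lambda(z))$, taken only over $(t_0,t]$. The equality of the two multisets gives
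$$K^-(\underline w)=K^-(\Lambda(z)),\qquad K^+(\underline w)\ge H_z(t^*).$$
So (9) implies $p^+H_z(t^*)\le p^-K^-(\Lambda(z))$.

By (8), for fixed $(R,z)$ the variable $t^*$ is distributed according to $dH_z$. The function $H_z$ rises continuously from 0 to $K^+(\Lambda(z))$. Therefore
$$p^+\int\mathbf 1\{p^+H_z(t)\le p^-K^-(\Lambda(z))\}\,dH_z(t)=\min\{p^+K^+(\Lambda(z)),\,p^-K^-(\Lambda(z))\}.$$
Integrating over $z$ and summing over $R$ gives $\Omega$.

Errors under $\theta=1$ thus contribute at most $\Omega+v$ to $P_e(f_\circ)$. The mirror argument gives the same bound under $\theta=-1$. ■

*Remark 4:* The two lemmas also locate the optimum itself: $\Omega+v\le P_e^*\le2(\Omega+v)$.

Table I compares the guarantees.

| Sensors | Budget | Detector | Guarantee |
|---|---|---|---|
| General | $m=2n+1$ | Voting [1] | Optimal |
| Identical | $n$ fixed, $m\to\infty$ | Truncated sum [1] | Optimal exponent |
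| General | Any $1\le n<m/2$ | $f_L$ with $L\ge\max\{2,\log(1/P_e^*)\}$ | Factor $C\sqrt n\,L^2(n+L)^2$ |
| Identical | Any $1\le n<m/2$ | $f_\circ$ | Factor 2 |

TABLE I. Explicit detectors and their guarantees.

## V. Examples

Both examples have equal priors.

### A. I.I.D. Gaussian Case

Let $y_i$ be Gaussian with mean $\theta$ and unit variance, and let $Q$ be the standard normal tail function. Then $\Lambda(y_i)=2y_i$ and
$$A(t)=B(-t)=Q(t/2-1)-e^tQ(t/2+1).$$
We can take $t_0=0$.

Let $m=3n$. Under $\theta=1$, the attacker may replace the $n$ largest measurements by copies of the smallest. The truncated sum of [1] then adds the lowest third of the true values. The average of these measurements converges to $1-3\phi(Q^{-1}(1/3))\approx-0.09$, where $\phi$ is the standard normal density. By this and its mirror image, the worst-case error of the truncated sum tends to 1.

On the other hand, $Q(1)<1/6$. Hoeffding's inequality, applied to the majority vote of the signs, gives $P_e^*\le e^{-2m(1/6-Q(1))^2}$. By Theorem 2, the error of $f_\circ$ decays exponentially.

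### B. A Case Where Every Additive Detector Fails

Let $m=5$ and $n=1$, with measurements in $\{\pm1,\pm2\}$. For small $\epsilon>0$, set
$$\mu_0(1)=\epsilon,\qquad\mu_0(-1)=\epsilon^3,\qquad\mu_0(-2)=\epsilon^7.$$
Put the remaining mass at 2, and let $\nu_0(t)=\mu_0(-t)$. Call a vector *likely* under a hypothesis if its probability is of order $\epsilon^j$ with $j\le6$.

A vector likely under $\mu$ and a vector likely under $\nu$ cannot agree in three entries. Indeed, those entries would all be $\pm1$. Their exponents under the two laws would then be odd numbers with sum 12, so one would be at least 7. Some detector therefore classifies all likely vectors correctly under attack, and $P_e^*=O(\epsilon^7)$.

The vectors $(-2,2,2,-1,-1)$ and $(-2,1,1,1,-1)$ are each one change away from a vector likely under $\mu$. A detector with error $o(\epsilon^6)$ must output $+1$ on all their permutations and $-1$ on the negatives of these.

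A random permutation of a randomly chosen one of the two vectors has symmetric marginals. So any statistic $\sum_i\psi_i(y_i)$ has the same average on the two families, and no threshold separates them.

Hence every detector that thresholds a sum of per-sensor scores has error at least a constant times $\epsilon^6$. This includes every clipped likelihood-ratio test with fixed levels. In contrast, $P_e(f_\circ)=O(\epsilon^7)$ and $P_e(f_{L_0})=O(\epsilon^7\log^2(1/\epsilon))$.

## VI. Conclusion

We have given explicit detectors that nearly solve the minimax problem of [1] for every $m$ and $1\le n<m/2$. For arbitrary independent sensors and the smallest admissible $L$, the loss is polynomial in $n$ and $\log(1/P_e^*)$ and does not depend on $m$. For identical sensors the loss is at most a factor of two. We do not know whether an efficient detector can achieve an absolute constant factor for nonidentical sensors.

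## VII. Appendix

### A. Proof of Lemma 3

Write $q_j=P(D=j)$. We use two classical facts. The sequence $(q_j)$ is log-concave without internal zeros, since its generating polynomial has only real roots. Also, a mode of $D$ differs from its mean by at most one [18].

Suppose that $|F-r|\le\frac12$. The variance of $D$ is at most $r+\frac12$. By Chebyshev's inequality, a set of at most $4\sqrt{r+1/2}+1\le6\sqrt r$ integers carries probability at least $3/4$. So $\max_jq_j\ge1/(8\sqrt r)$, and this maximum is attained at $r-1$, $r$ or $r+1$.

If it is attained at $r+1$, write $q_r=xq_{r+1}$ with $0\le x\le1$. Log-concavity gives $q_{r+1-j}\le x^j$ for $j\ge1$. Therefore
$$\tfrac12\le r+1-F\le\sum_{j\ge1}jx^j,$$
which forces $x>1/4$. The case of a mode at $r-1$ is symmetric. In all cases $q_r\ge\gamma$.

If $F<r-\frac12$, raise the success probabilities until the mean is $r$. This can only decrease $P(D\le r)$, so $P(D\le r)\ge\gamma$. The last assertion follows in the same way by lowering them. ■

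### B. Proof of Lemma 5

Put $M=64(n+L)$ and
$$\alpha(\tau)\triangleq\sum_iA_i(u_i(\tau)).$$
This is the mean of $F_\tau$ under $\mu$. We begin with the side $b=L$.

*Lemma 8:* Under the hypothesis of Lemma 5, $\alpha(a,L)\le M$ for all $a\ge0$.

*Proof:* If $u_i\ge1$, then $A_i(u_i)\le\mu_i(\Lambda_i>1)$. If $u_i<1$, then $\ell_i<-1$ because $L\ge2$, and
$$A_i(u_i)=e^{u_i-L}B_i(\ell_i)\le\nu_i(\Lambda_i<-1).$$
By the mirror symmetry, it is enough to show that $s\triangleq\sum_i\mu_i(\Lambda_i>1)\le32(n+L)$. We may assume that $s\ge12n$.

Let $N(y)$ count the indices with $\Lambda_i(y_i)>1$. Its mean is $s$ under $\mu$ and at most $s/e$ under $\nu$. Consider the detector that outputs $+1$ when $N(y')>2s/3$. An error requires $N(y)\le3s/4$ under $\mu$, or $N(y)\ge7s/12$ under $\nu$. Chernoff's bound gives probabilities at most
$$e^{-s/32}\qquad\text{and}\qquad\exp\Big(\frac{(\sqrt e-1)s}e-\frac{7s}{24}\Big)\le e^{-s/32},$$
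respectively. Hence $e^{-L}\le P_e^*\le e^{-s/32}$, and so $s\le32L$. ■

*Proof of Lemma 5:* We use the coordinates $\langle a,\lambda\rangle$, where $\lambda=a+b\ge0$. By Lemma 2, both levels are 1-Lipschitz in each of these coordinates. The level $\ell_i$ is nonincreasing in both. The level $u_i$ is nonincreasing in $a$ and nondecreasing in $\lambda$.

Let $\tilde B_i(t)=e^tB_i(t)$, which is nondecreasing. Property 1 of Lemma 2 reads $A_i(u_i)=e^a\tilde B_i(\ell_i)$. Hence, for $\varepsilon>0$,
$$\alpha\langle a,\lambda\rangle\le\alpha\langle a+\varepsilon,\lambda\rangle\le e^\varepsilon\alpha\langle a,\lambda\rangle. \tag{10}$$

Set $\varepsilon=1/(100M)$, and cover $\mathcal G$ by $O(LM)$ strips $a_0\le a\le a_0+\varepsilon$ with $a_0\ge0$. Fix one strip and let $\varphi(\lambda)=\alpha\langle a_0,\lambda\rangle$ for $0\le\lambda\le2L$. This function is continuous and nonincreasing.

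*Nodes with $\varphi(\lambda)>M$.* By (10) and Lemma 8, such a node has $b\ne L$. So membership in $W_\tau(0,\frac14)$ requires $F_\tau\le r+\frac14\le M/2$.

Let $\lambda_1=\sup\{\lambda\le2L:\varphi(\lambda)>M\}$. Every node under consideration satisfies $F_\tau\ge F_{\langle a_0,\lambda_1\rangle}$. The right side is a sum of independent $[0,1]$-valued variables with mean at least $M$. By Chernoff's bound, the union of $W_\tau(0,\frac14)$ over these nodes has $\mu$-measure at most $e^{-M/8}\le e^{-L}$.

*Nodes with $\varphi(\lambda)\le M$.* Cut the corresponding range of $\lambda$ into $O(LM)$ intervals $[\lambda',\lambda'']$ with
$$\lambda''-\lambda'\le\varepsilon,\qquad\varphi(\lambda')-\varphi(\lambda'')\le\varepsilon M.$$
Each interval defines a *cell* of the strip. On a cell, the levels stay in the intervals
$$[u_i^-,u_i^+]=\big[u_i\langle a_0+\varepsilon,\lambda'\rangle,\ u_i\langle a_0,\lambda''\rangle\big],\qquad[\ell_i^-,\ell_i^+]=\big[\ell_i\langle a_0+\varepsilon,\lambda''\rangle,\ \ell_i\langle a_0,\lambda'\rangle\big],$$
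each of length at most $2\varepsilon$. Define
$$V(y)=\sum_i\Big(\int_{u_i^-}^{u_i^+}\mathbf 1\{\Lambda_i(y_i)>t\}\,dt+\int_{\ell_i^-}^{\ell_i^+}\mathbf 1\{\Lambda_i(y_i)<t\}\,dt\Big).$$
For any two nodes $\tau,\hat\tau$ of the cell,
$$|F_\tau-F_{\hat\tau}|\le V,\qquad|U_\tau-U_{\hat\tau}|\le V+2r\varepsilon. \tag{11}$$

We now bound the mean of $V$ under $\mu$. Differentiating (1) gives, for almost every $t$,
$$\mu_i(\Lambda_i>t)=A_i(t)-A_i'(t),\qquad\mu_i(\Lambda_i<t)\le e^t\nu_i(\Lambda_i<t)=\tilde B_i'(t).$$
By (10), the first integrals in $V$ have total mean at most
$$\sum_i\big[(1+2\varepsilon)A_i(u_i^-)-A_i(u_i^+)\big]\le(1+2\varepsilon)e^\varepsilon\varphi(\lambda')-\varphi(\lambda'')\le5\varepsilon M.$$
The second integrals have total mean at most
$$\sum_i\big[\tilde B_i(\ell_i^+)-\tilde B_i(\ell_i^-)\big]\le e^{-a_0}\big[\varphi(\lambda')-e^{-\varepsilon}\varphi(\lambda'')\big]\le2\varepsilon M.$$
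So $V$ has mean at most $0.07$. It is a sum of independent terms with values in $[0,4\varepsilon]$, and Chernoff's bound gives
$$\mu(V>\tfrac14)\le\exp\Big(\frac{0.07(e-1)-0.25}{4\varepsilon}\Big)\le e^{-3M}\le e^{-L}.$$

Divide the nodes of the cell into three classes: $b=0$, $0<b<L$ and $b=L$. Choose a representative $\hat\tau$ from each nonempty class. If $V(y)\le\frac14$ and $y\in W_\tau(0,\frac14)$, then (11) shows that $y\in W_{\hat\tau}(1,\frac12)$ for the representative of the class of $\tau$. By Lemma 4, the cell contributes at most
$$e^{-L}+96e\sqrt r\,(P_e^*+e^{-L})$$
to the $p^+\mu$-measure of the union.

There are $O(LM)$ strips and $O(L^2M^2)$ cells in all. Since $e^{-L}\le P_e^*$, summing the contributions proves the lemma. ■
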